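# Variable Elimination on Chains of Linear Constraints Is Computationally Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic variable elimination (SVE) solves linear programs and disjointly constrained bilinear programs (DBLPs) by removing one variable at a time. Over finite domains, elimination is efficient whenever each intermediate function has few arguments. We show that over the reals, a narrow chain of linear constraints, with no disjunctions or integer variables, can carry out arbitrary computations. With one variable per stage, linear programming on a path is P-complete, and a DBLP on a path with a single bilinear term is NP-complete. Both results hold with all coefficients in $\{0,\pm1,\pm2\}$. With five variables per stage, one fixed rational polytope, repeated at every stage, simulates a universal Turing machine. It is therefore undecidable whether a given initial state is feasible for every horizon. As consequences, the value function of a fixed convex discounted dynamic program has an undecidable zero set, and termination from a given initial state is undecidable for a fixed linear-constraint loop with integer coefficients, over the integers, the rationals and the reals.

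**Keywords:** Symbolic variable elimination · Bilinear programming · P-completeness · Undecidability

## 1 Introduction

A *chain linear program* of width $n$ and horizon $T$ has the form

$$\min_{\mathbf s_0,\dots,\mathbf s_T\in\mathbb R^n}\ \sum_{t=0}^T\mathbf c_t^\top\mathbf s_t\qquad\text{s.t.}\quad(\mathbf s_{t-1},\mathbf s_t)\in R_t,\quad t=1,\dots,T,\tag{1}$$

where each $R_t$ is given by rational linear inequalities. We call the chain *stationary* if all $R_t$ are equal. Eliminating the stages in order only passes on functions of $n$ variables, however large $T$ is. Chains are thus among the most favorable inputs for variable elimination.

Exact symbolic elimination has been developed for continuous dynamic programming [11, 23] and for piecewise constrained optimization [22]. Jeong, Sanner and Kumar [12] extended it to DBLPs, which minimize $\mathbf c^\top\mathbf x+\mathbf x^\top Q\mathbf y+\mathbf d^\top\mathbf y$ under separate linear constraints on $\mathbf x$ and $\mathbf y$. They found experimentally that sparse instances have compact eliminated forms. This raises the question of how much sparsity can guarantee.

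Small treewidth does help. It speeds up interior point methods [5] and quantifier elimination [20]. Linear programming is P-complete in general [4], but with two variables per inequality and bounded treewidth, feasibility is in NC [17]. On the negative side, sparse inequalities can have exponentially large projections [8]. Such size bounds concern explicit lists of pieces, and they leave open whether a better representation would make elimination easy.

Earlier hardness results use richer instances. Minimizing one product is NP-hard over general polyhedra [18]. Box-constrained quadratic programming, with many products, is strongly NP-hard at treewidth two [3]. Value iteration with a binary horizon is EXPTIME-complete when the Markov decision process is part of the input [1]. Piecewise affine maps of the plane simulate Turing machines [15, 19], but their case distinctions make the transition relation nonconvex.

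Convex transition relations have been studied as *linear-constraint loops*. Ben-Amram, Genaim and Masud [2] proved that their termination over the integers is undecidable if one irrational coefficient is allowed. For rational coefficients they proved EXPSPACE-hardness for partially specified inputs and left decidability open.

In this work, we show that *linear constraints of constant width can enforce case distinctions exactly*. We obtain two results.

- **Width one.** Linear programming on a path is P-complete, so it has no efficient parallel algorithm unless P = NC. Joining two paths by one bilinear term gives a strongly NP-complete DBLP (Proposition 1).
- **Width five.** One fixed stationary chain is universal. Feasibility between given endpoints is P-complete for a unary horizon, EXPTIME-complete for a binary horizon, and undecidable for an unspecified horizon. Feasibility for all horizons from a given start is also undecidable (Proposition 2).

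The second result settles the question of [2] in its version with a given initial state (Corollary 2). It does not address termination from all initial states.

## 2 Enforcing a Case Distinction with Linear Constraints: A Worked Example

We first show the mechanism on a small instance.

*Example 1.* For $x\in[0,3]$, consider

$$g(x)=\min_y\ 3x-2y\qquad\text{s.t.}\quad y\le x,\quad x+y\le3,\quad0\le y\le1 .$$

Eliminating $y$ substitutes its upper bound $\min(x,3-x,1)$ and gives

$$g(x)=\begin{cases}0\le x\le1:&x\\1<x\le2:&3x-2\\2<x\le3:&5x-6.\end{cases}$$

This function lies above $x^2$ and touches it at $x=0,1,2,3$. The reason is the identity

$$3x-2y=x^2+(x-y)(3-x-y)+y(1-y).\tag{2}$$

Each of the two products multiplies the slacks of two constraints. The objective therefore equals $x^2$ only if one constraint of each pair is tight. For fixed $x$, the *linear* inequality $3x-2y\le x^2$ thus enforces the *disjunctions* "$y=x$ or $y=3-x$" and "$y=0$ or $y=1$".

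In [12, Lemma 1], a product of two linear factors is removed by splitting into cases. Identity (2) works in the opposite direction: the products add up to an expression that is linear in $y$, and they force the cases to hold. Both constructions below rest on a telescoping identity of this kind.

## 3 Chains and Case Maps

This section fixes notation and recalls how a case statement encodes a machine.

### 3.1 Chains

The *interaction graph* of a program joins two variables if they occur in a common constraint or product. For a chain of width one, it is a path. We call the function left after eliminating an end segment of a chain a *message*, and give it the value $\infty$ at infeasible points.

A *run* of $R\subseteq\mathbb R^n\times\mathbb R^n$ is a finite or infinite sequence whose consecutive pairs lie in $R$. Its length is its number of steps. If $R$ is a polytope, compactness shows that a point starts runs of every finite length if and only if it starts an infinite run.

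P-completeness refers to logspace reductions. We use the standard facts that linear programming is in P, that evaluating NAND circuits is P-complete, and that iterated addition and the multiplication of two integers can be done in logspace [9].

### 3.2 Case Maps and Two-Stack Machines

A *case map* on $\mathbb R^n$ is a partial function

$$f(\mathbf x)=\begin{cases}\mathbf x\in X_1:&A_1\mathbf x+\mathbf a_1\\\quad\vdots&\quad\vdots\\\mathbf x\in X_N:&A_N\mathbf x+\mathbf a_N\end{cases}\tag{3}$$

with rational data and disjoint nonempty polytopes $X_i$. We call it *separated* if there are rational *labels* $\mathbf v_i\in\mathbb R^n$ such that

$$(\mathbf x-\tilde{\mathbf x})^\top(\mathbf v_i-\mathbf v_j)>0\qquad\text{for all }i\ne j,\ \mathbf x\in X_i,\ \tilde{\mathbf x}\in X_j .\tag{4}$$

A deterministic *two-stack machine* has finitely many control states $0,1,\dots$ and two stacks over an alphabet $\{1,\dots,r\}$. A step reads the control state and the two top symbols, where $0$ denotes an empty stack. It then changes the control state and pushes, pops or does nothing on each stack. If no transition is specified, the machine is *stuck*.

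We use the standard encoding [15, 19]. Let $\beta\ge2r+2$ be a power of two. Encode the empty word by $0$, and put $\langle\sigma w\rangle=(2\sigma+\langle w\rangle)/\beta$. The configuration with control state $j$ and stacks $w,w'$ has code $(j+\langle w\rangle,\langle w'\rangle)$.

**Lemma 1.** *Every two-stack machine has a separated case map on $\mathbb R^2$ that sends the code of each configuration to the code of its successor and is undefined on codes of stuck configurations. The matrices $A_i$ are diagonal, and their entries and the labels are dyadic. A diagonal entry is $0$ whenever the corresponding stack is empty.*

*Proof.* Put $J_0=\{0\}$ and $J_\sigma=[2\sigma/\beta,(2\sigma+1)/\beta]$ for $\sigma\ge1$. These are disjoint subsets of $[0,1)$, and a stack with top symbol $\sigma$ has its code in $J_\sigma$. For each triple $i=(j,\sigma,\sigma')$ that has a transition, let

$$X_i=(j+J_\sigma)\times J_{\sigma'},\qquad\mathbf v_i=(j+2\sigma/\beta,\ 2\sigma'/\beta).$$

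On a nonempty stack, popping, doing nothing and pushing are affine with slopes $\beta$, $1$ and $1/\beta$. On an empty stack the new code is a constant, and we take slope $0$.

In each coordinate, two different boxes have equal or disjoint sides. Equal sides contribute $0$ to (4), and disjoint sides contribute a positive amount. At least one pair of sides is disjoint. ∎

We apply this to one machine $M$. Fix a one-tape universal Turing machine $U$ that simulates any given machine with polynomial overhead, and accepts or rejects when that machine does. Write the configurations of $U$ as nonempty words.

The machine $M$ works in *rounds*. A round starts in control state $0$, with a configuration $w$ of $U$ on the first stack and the second stack empty.

1. Staying in state $0$, $M$ moves one symbol per step to the second stack until the first is empty.
2. It moves the symbols back through a finite buffer, rewriting $w$ into the next configuration of $U$.
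3. If $U$ has accepted, $M$ empties both stacks and enters an *idle* state $j^*$, where it loops forever. If $U$ has rejected, $M$ gets stuck. Otherwise a new round starts.

For some integer constant $\kappa$, a round takes at most $\kappa|w|$ steps. Each stack is empty at least once in every round.

## 4 Simulating Computation with Chains of Linear Constraints

We begin with width one, where the constraints vary along the chain and encode a circuit. We then turn to stationary chains, where only the boundary data vary.

### 4.1 Chains of Width One

For $\mathbf b\in\mathbb R^T$ and $\tau\ge0$, let $P(\mathbf b,\tau)$ be the set of $(y_0,\dots,y_T)$ with

$$y_t\le y_{t-1},\qquad y_{t-1}+y_t\le b_t\quad(t=1,\dots,T),\qquad y_T=\tau .\tag{5}$$

This set is compact, and its points are nonnegative. Define the linear objective and its message by

$$L_{\mathbf b,\tau}(\mathbf y)=\tau y_T+\sum_{t=1}^Tb_t(y_{t-1}-y_t),$$

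$$g_{\mathbf b,\tau}(x)=\min\{L_{\mathbf b,\tau}(\mathbf y):\mathbf y\in P(\mathbf b,\tau),\ y_0=x\}.$$

Call $\varphi_b(y)=\min(y,b-y)$ a *fold*. The inequalities in (5) say $y_t\le\varphi_{b_t}(y_{t-1})$. They are one-dimensional reflection relations [13], and a link between folds and the parabola is familiar from the sawtooth approximation of $x^2$ [21].

**Lemma 2.** *We have $g_{\mathbf b,\tau}(x)\ge x^2$, with equality if and only if $\varphi_{b_T}\circ\dots\circ\varphi_{b_1}(x)=\tau$.*

*Proof.* Since $y_T=\tau$, telescoping gives

$$L_{\mathbf b,\tau}(\mathbf y)=y_0^2+\sum_{t=1}^T(y_{t-1}-y_t)(b_t-y_{t-1}-y_t).$$

All factors are nonnegative on $P(\mathbf b,\tau)$. The $t$th product vanishes exactly when $y_t=\varphi_{b_t}(y_{t-1})$. ∎

Next we evaluate a circuit by folds. Storing gates as digits and evaluating them by conditional subtraction is an idea of Karloff and Ruzzo [14]; see also [16]. We realize each conditional subtraction by two folds.

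Let $C$ be a circuit with nodes $1,\dots,m$ in topological order. Nodes $1,\dots,k$ are inputs, the others are NAND gates with two incoming wires, and node $m>k$ is the output. Put $W_i=16^{m+1-i}$ and

$$\delta_i=-\sum_{\text{wires }i\to j}W_j\quad(i<m),\qquad\delta_m=2 .$$

Let $\mathbf b$ be the concatenation, for $i=1,\dots,m$, of the blocks

$$(4W_i,\ \ 3W_i+\delta_i,\ \ 2W_i,\ \ W_i).\tag{6}$$

Encode $\mathbf z\in\{0,1\}^k$ by

$$E(\mathbf z)=G+\sum_{i\le k}2(1-z_i)W_i,\qquad\text{where }G=\sum_{i=k+1}^m2W_i .$$

**Lemma 3.** *For every $\mathbf z\in\{0,1\}^k$, the value $g_{\mathbf b,0}(E(\mathbf z))$ is finite. It equals $E(\mathbf z)^2$ if and only if $C(\mathbf z)=1$.*

*Proof.* Consider one block (6), drop the index $i$, and note that $|\delta|\le W/4$. Let $0\le\rho\le W/4$. The first two folds fix $\rho$ and $W+\rho$, and they send

$$2W+\rho\ \mapsto\ 2W-\rho\ \mapsto\ W+\rho+\delta .$$

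The last two folds fix $\rho$ and send $W+\rho\mapsto W-\rho\mapsto\rho$. Hence the block sends $\rho$ and $W+\rho$ to $\rho$. It sends $2W+\rho$ to $\rho+\delta$, provided that $0\le\rho+\delta\le W/4$.

Now apply the folds to $E(\mathbf z)$. We claim that the value before block $i$ is $\sum_{j\ge i}d_jW_j$, with digits $d_j\in\{0,1,2\}$ as follows. For an input, $d_j=2(1-z_j)$. For a gate, $d_j$ is $2$ minus the number of wires into $j$ from nodes before $i$ that have value $0$.

The claim holds for $i=1$. If it holds for $i$, then $d_i=2$ exactly when node $i$ has value $0$. Moreover $\rho=\sum_{j>i}d_jW_j\le2W_i/15<W_i/4$. For $i<m$ and $d_i=2$, adding $\delta_i$ lowers the digit of each gate once per wire from $i$. The digits remain in $\{0,1,2\}$, so $0\le\rho+\delta_i\le W_i/4$. The block therefore removes the leading digit and performs the update required for $i+1$.

In the last block $\rho=0$ and $\delta_m=2\le W_m/4$. The final value is thus $0$ if $C(\mathbf z)=1$ and $2$ otherwise, and Lemma 2 gives the equivalence. Replacing the final value by $0$ preserves the inequalities (5), so the message is finite in both cases. ∎

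A message in one variable therefore holds the entire truth table of a circuit.

**Proposition 1 (Hardness on a path).** *Consider programs with continuous nonnegative variables, a nonempty bounded feasible set, and a path as interaction graph. Deciding whether the minimum is at most $0$ is*

*(a) P-complete for linear programs;*

*(b) NP-complete for DBLPs in which $Q$ has a single nonzero entry.*

*Both statements hold even if all coefficients and right-hand sides lie in $\{0,\pm1,\pm2\}$. For general integer data, problem (b) with $N$ variables has no algorithm running in time $2^{o(N)}$ times a polynomial in the input length, unless the Exponential Time Hypothesis fails.*

*Proof.* For (a), minimize $L_{\mathbf b,0}(\mathbf y)-E(\mathbf z)y_0$ over $P(\mathbf b,0)$ with $y_0=E(\mathbf z)$. By Lemmas 2 and 3, the minimum is $0$ if $C(\mathbf z)=1$ and is positive otherwise. All data are computable in logspace.

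For (b), we build a second chain whose message touches the parabola exactly at the valid encodings. For $i=1,\dots,k$, put

$$b'_i=2G+\sum_{j=i}^k2W_j,\qquad S_i=\Big\{G+\sum_{j=i}^k2\epsilon_jW_j:\ \epsilon_j\in\{0,1\}\Big\},$$

and let $S_{k+1}=\{G\}$. Every point of $S_{i+1}$ is at most $b_i'/2$, because $\sum_{j>i}W_j\le W_i$. Complementing the $\epsilon_j$ shows that $b'_i-S_{i+1}=2W_i+S_{i+1}$. Therefore

$$\varphi_{b'_i}^{-1}(S_{i+1})=S_{i+1}\cup(2W_i+S_{i+1})=S_i .$$

By Lemma 2, $g_{\mathbf b',G}(x)=x^2$ exactly on $S_1=\{E(\mathbf z):\mathbf z\in\{0,1\}^k\}$. Now consider the DBLP

$$\min\ L_{\mathbf b',G}(\mathbf x)-2x_0y_0+L_{\mathbf b,0}(\mathbf y)\qquad\text{s.t.}\quad\mathbf x\in P(\mathbf b',G),\quad\mathbf y\in P(\mathbf b,0).\tag{7}$$

Its interaction graph is the path $x_k,\dots,x_0,y_0,\dots,y_{4m}$. Eliminating all variables except $x_0$ and $y_0$ leaves

$$(x_0-y_0)^2+\big(g_{\mathbf b',G}(x_0)-x_0^2\big)+\big(g_{\mathbf b,0}(y_0)-y_0^2\big).$$

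The three terms are nonnegative. They vanish together exactly when $x_0=y_0=E(\mathbf z)$ for some $\mathbf z$ with $C(\mathbf z)=1$. This proves NP-hardness. Membership in NP holds because a DBLP over polytopes has an optimal pair of vertices.

Program (7) has $O(m)$ variables, and a 3-CNF formula has a NAND circuit of size linear in its number of clauses. Under the Exponential Time Hypothesis, 3-SAT has no algorithm subexponential in the number of clauses [10]. This gives the running time bound.

It remains to make the coefficients small. All data above are integers, and the entries of $\mathbf b$ and $\mathbf b'$ are positive and even. Choose $B=O(m)$ so that $2^B$ exceeds all data in absolute value. If $0\le a<2^B$ has bits $a_0,\dots,a_{B-1}$, the path of equations

$$u_0=y,\qquad2u_{j+1}=u_j+a_j\quad(j=0,\dots,B-1)\tag{8}$$

forces $u_B=(y+a)/2^B$. We make three replacements in each chain.

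1. For stage $t$, attach copies of (8) with $a=2^B-b_t/2$ to $y_{t-1}$ and to $y_t$. Call their free ends $u$ and $u'$. Replace the two inequalities of the stage by the equivalent $u'\le u$ and $u+u'\le2$.
2. Replace an end condition $y=\tau$ with $\tau>0$ by a copy of (8) with $a=2^B-\tau$, together with $u_B=1$.
3. Replace an original variable $y$ with objective coefficient $c$ by a path of doubling and halving equations with values $y,2y,\dots,2^By,\dots,2y,y$. Connect its former neighbors to the two ends. Put costs $0$ or $\pm1$ on the ascending part, according to the sign and bits of $c$.

The graph remains a path, all variables remain nonnegative and bounded, and the minimum is unchanged. The replacements are computable in logspace. ∎

### 4.2 Stationary Chains

A stationary chain must use the same constraints at every step. The natural candidate for simulating a case map is the convex hull of its graph, but this also admits mixtures of cases. We add variables that record any mixing in a defect, which then grows until the run becomes infeasible.

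Let $f$ be a separated case map on $\mathbb R^n$. Choose an integer $K\ge1$ that bounds the maximum norm of all labels and of all points in the domain and range of $f$. A *state* is $\mathbf s=(\mathbf x,\mathbf p,q)\in\mathbb R^{2n+1}$, and its *defect* is

$$e(\mathbf s)=q-\mathbf x^\top\mathbf p .$$

Here $\mathbf p$ plays the role of a dual variable and $e$ that of a duality gap. Lifting to points $(\mathbf x,\mathbf p,\mathbf x^\top\mathbf p)$ is a standard device for representing monotone relations by convex functions [7].

For $0<\gamma<1$, let $R_i$ be the polytope of pairs $(\mathbf s,\mathbf s')$ satisfying

$$\begin{aligned}&\mathbf x\in X_i,\qquad\|\mathbf p'\|_\infty\le2K,\qquad|q'|\le2nK^2,\\&\mathbf x'=A_i\mathbf x+\mathbf a_i,\\&\mathbf p=\mathbf v_i+\gamma A_i^\top\mathbf p',\\&q=\mathbf v_i^\top\mathbf x-\gamma\,\mathbf a_i^\top\mathbf p'+\gamma q' .\end{aligned}\tag{9}$$

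Set $R=\operatorname{Conv}(R_1\cup\dots\cup R_N)$. For rational $\gamma$, this is a rational polytope.

**Lemma 4.** *For all sufficiently small $\gamma>0$, every $(\mathbf s,\mathbf s')\in R$ satisfies $e(\mathbf s)\ge\gamma e(\mathbf s')$. If equality holds, then $(\mathbf s,\mathbf s')$ lies in some $R_i$.*

*Proof.* On $R_i$, substituting (9) gives

$$e(\mathbf s)=\gamma q'-\gamma(A_i\mathbf x+\mathbf a_i)^\top\mathbf p'=\gamma e(\mathbf s').\tag{10}$$

Each $R_i$ is nonempty and convex. A point of $R$ is therefore a convex combination $(\mathbf s,\mathbf s')=\sum_i\lambda_i(\mathbf s_i,\mathbf s'_i)$ with $(\mathbf s_i,\mathbf s_i')\in R_i$. Expanding the bilinear term gives

$$e(\mathbf s)=\sum_i\lambda_ie(\mathbf s_i)+\sum_{i<j}\lambda_i\lambda_j(\mathbf x_i-\mathbf x_j)^\top(\mathbf p_i-\mathbf p_j),$$

and likewise for $\mathbf s'$. By (10) and the equation for $\mathbf p$ in (9),

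$$e(\mathbf s)-\gamma e(\mathbf s')=\sum_{i<j}\lambda_i\lambda_j\Big[(\mathbf x_i-\mathbf x_j)^\top(\mathbf v_i-\mathbf v_j)+\gamma\,\eta_{ij}\Big],\tag{11}$$

where

$$\eta_{ij}=(\mathbf x_i-\mathbf x_j)^\top(A_i^\top\mathbf p'_i-A_j^\top\mathbf p'_j)-(\mathbf x'_i-\mathbf x'_j)^\top(\mathbf p'_i-\mathbf p'_j).$$

By (4) and compactness, the first term in each bracket of (11) is at least a positive constant independent of $\gamma$. The vectors $\mathbf x_i,\mathbf x_i',\mathbf p_i'$ have maximum norm at most $2K$, so $|\eta_{ij}|$ is bounded independently of $\gamma$. For small $\gamma$, every bracket is thus positive. Then (11) is nonnegative, and it vanishes only if a single $\lambda_i$ is nonzero. ∎

From now on, $\gamma\le1/2$ is a fixed power of two for which Lemma 4 holds and $\gamma\|A_i^\top\|_\infty\le1/2$ for all $i$, in the induced matrix norm.

**Lemma 5.** *(a) Let $\mathbf s_0,\mathbf s_1,\dots$ be a run of $R$ with $e(\mathbf s_0)=0$. Suppose that it is infinite or that its last state has defect $0$. Then $\mathbf x_{t+1}=f(\mathbf x_t)$ at every step.*

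*(b) Let $\mathbf x_0,\mathbf x_1,\dots$ be an infinite orbit of $f$, with $\mathbf x_t\in X_{i_t}$. Then*

$$\mathbf p_t=\sum_{u\ge t}\gamma^{u-t}A_{i_t}^\top\cdots A_{i_{u-1}}^\top\mathbf v_{i_u},\qquad q_t=\mathbf x_t^\top\mathbf p_t\tag{12}$$

*extend it to an infinite run of $R$.*

*Proof.* (a) By Lemma 4, the sequence $\gamma^te(\mathbf s_t)$ is nonincreasing, and it starts at $0$. In the finite case it ends at $0$. In the infinite case it tends to $0$, because $R$ is bounded. Hence it is constant. By the equality case of Lemma 4, every step lies in some $R_i$.

(b) The term with index $u$ in (12) has maximum norm at most $2^{t-u}K$. The series thus converges, with $\|\mathbf p_t\|_\infty\le2K$ and $|q_t|\le2nK^2$. It satisfies $\mathbf p_t=\mathbf v_{i_t}+\gamma A_{i_t}^\top\mathbf p_{t+1}$. Taking the inner product with $\mathbf x_t$ gives

$$q_t=\mathbf v_{i_t}^\top\mathbf x_t+\gamma(\mathbf x_{t+1}-\mathbf a_{i_t})^\top\mathbf p_{t+1},$$

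which is the last equation of (9). ∎

One difficulty remains. In general $\mathbf p_0$ depends on the whole future orbit, so a reduction could not compute it. This is why $M$ keeps emptying its stacks: an empty stack has slope $0$, which cuts off the series (12) in that coordinate. We can now prove the main result.

**Proposition 2 (A universal polytope).** *There are a fixed rational polytope $R\subset\mathbb R^5\times\mathbb R^5$ and a fixed point $\mathbf s^*\in\mathbb Z^5$ with the following properties. In each problem, the initial state $\mathbf s\in\mathbb Q^5$ is part of the input.*

*(a) Given $T$ in unary, deciding whether there is a run of length $T$ from $\mathbf s$ to $\mathbf s^*$ is P-complete.*

*(b) Given $T$ in binary, the same problem is EXPTIME-complete.*

*(c) It is undecidable whether there is a run of some length from $\mathbf s$ to $\mathbf s^*$.*

*(d) It is undecidable whether $\mathbf s$ starts an infinite run, or equivalently runs of every finite length.*

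*Proof.* Let $f$ be the case map of $M$ from Lemma 1, and construct $R$ with $n=2$. For a configuration $w=w_1\cdots w_\ell$ of $U$, define

$$\pi(w)=\sum_{u=1}^{\ell}(\gamma\beta)^{u-1}\frac{2w_u}{\beta},\qquad\mathbf s(w)=\big(\langle w\rangle,\ 0,\ \pi(w),\ 0,\ \langle w\rangle\pi(w)\big).$$

The point $\mathbf s(w)$ has defect $0$ and is computable from $w$ in logspace. Put $\mathbf s^*=(j^*,0,j^*,0,(j^*)^2)$, which also has defect $0$.

Suppose that $M$, started on $w$, never gets stuck. We check that the run (12) starts at $\mathbf s(w)$. At time $0$ the second stack is empty, so its label coordinate and slope are $0$. The second coordinate of $\mathbf p_0$ is therefore $0$. At times $u=0,\dots,\ell-1$, the control state is $0$ and $M$ pops $w_{u+1}$. The first label coordinate is then $2w_{u+1}/\beta$, and the slope is $\beta$. At time $\ell$, both are $0$. The first coordinate of $\mathbf p_0$ is therefore $\pi(w)$.

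If $M$ is idle at time $T$, its code and label are $(j^*,0)$ and its matrix is zero. In that case the run has $\mathbf s_T=\mathbf s^*$. Together with Lemma 5(a), this yields two equivalences:

- A run of length $T$ leads from $\mathbf s(w)$ to $\mathbf s^*$ if and only if $M$ is idle at time $T$.
- The point $\mathbf s(w)$ starts an infinite run if and only if $U$, started in $w$, never rejects.

Acceptance and rejection by $U$ are both undecidable, which proves (c) and (d).

If $U$ accepts within $t$ steps, then $M$ is idle after a number of steps polynomial in $\ell+t$, and it stays idle. For a language in P, we can thus take $T$ polynomial in the input length. For a language in EXPTIME, we can take $T$ to be a power of two with polynomially many bits. This proves hardness in (a) and (b). For membership, the question is a linear feasibility problem of size polynomial in $T$ and the encoding length of $\mathbf s$. ∎

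## 5 Consequences for Dynamic Programming and Loops

Write the polytope of Proposition 2 as $R=\{(\mathbf s,\mathbf s'):F\mathbf s+F'\mathbf s'\le\mathbf r\}$ with integer data.

**Symbolic Dynamic Programming.** Choose a rational box $\mathcal B$ with $R\subseteq\mathcal B\times\mathcal B$, and any rational discount factor $\theta\in(0,1)$. Take the convex piecewise linear cost

$$c(\mathbf s,\mathbf s')=\max\Big\{0,\ \max_j\,[F\mathbf s+F'\mathbf s'-\mathbf r]_j\Big\}.$$

Value iteration on $\mathcal B$ is

$$V_0=0,\qquad V_{T+1}(\mathbf s)=\min_{\mathbf s'\in\mathcal B}\ c(\mathbf s,\mathbf s')+\theta V_T(\mathbf s').$$

Each $V_T$ is convex and piecewise linear, and SVE computes it exactly [23]. The iterates converge uniformly to the optimal value function $V$.

**Corollary 1.** *For this fixed convex dynamic program with five state variables, it is undecidable whether $V(\mathbf s)=0$ for a given rational $\mathbf s\in\mathcal B$. In particular, $V$ is not a finite case statement whose tests and values are polynomials with real algebraic coefficients.*

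*Proof.* The $V_T$ are nonnegative and increase to $V$. Thus $V(\mathbf s)=0$ if and only if $V_T(\mathbf s)=0$ for all $T$. All minima are attained, so $V_T(\mathbf s)=0$ says that $\mathbf s$ starts a run of length $T$. Points outside $\mathcal B$ start no run of positive length, and Proposition 2(d) applies. A case statement of the stated kind could be evaluated exactly at rational points. ∎

**Linear-Constraint Loops.** A linear-constraint loop is a single conjunction of linear inequalities between the current and next values of its variables [2]. It *terminates* from an initial state if no infinite run starts there. The variables may range over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$.

**Corollary 2.** *There is a fixed linear-constraint loop with six variables and integer coefficients whose termination from a given integer state is undecidable. This holds over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$.*

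*Proof.* Suppose that $U$ never rejects from $w$, and let $\ell=|w|\ge1$. We bound the denominators in the run (12).

At time $t$, each stack holds at most $\ell+t$ symbols. A round that starts at time $t_0$ therefore ends at a time $t_1$ with $\ell+t_1\le(\kappa+1)(\ell+t_0)$. Each stack is empty at least once in every round, and both are empty when $M$ is idle. Considering the current round and the next one, we find for each $t$ and each stack a time $u\ge t$ at which that stack is empty and

$$u-t+1\le\ell+u\le(\kappa+1)^2(\ell+t).$$

In the corresponding coordinate of (12), all terms after index $u$ vanish.

Let $D\ge\beta$ be a power of two that makes all $D\gamma A_i$ and $D\mathbf v_i$ integral. Then $D^{(\kappa+1)^2(\ell+t)}\mathbf p_t$ and $D^{\ell+t}\mathbf x_t$ are integral. With $H=D^{(\kappa+1)^2+1}$, which does not depend on $w$, we obtain

$$H^{\ell+t}\mathbf s_t\in\mathbb Z^5\qquad\text{for all }t .\tag{13}$$

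Consider the loop on variables $(\mathbf u,h)$ given by

$$h'=Hh,\qquad HF\mathbf u+F'\mathbf u'\le h'\mathbf r,\tag{14}$$

with initial state $(H^\ell\mathbf s(w),H^\ell)$. The formula for $\mathbf s(w)$ shows that this state is integral for every $w$. Along any run, $h_t=H^{\ell+t}$, and (14) says exactly that $\mathbf u_t/h_t$ is a run of $R$ from $\mathbf s(w)$.

If $U$ rejects, there is no infinite run even over $\mathbb R$. Otherwise (13) provides an infinite run over $\mathbb Z$. ∎

The same loop shows that one cannot decide whether forward elimination reaches a fixed point. Let $Y_t$ be the set of real states reachable in exactly $t$ steps, obtained by eliminating all earlier stages. Since $h$ changes at every step, $Y_{t+1}=Y_t$ holds only when both sets are empty. By compactness of $R$, this happens for some $t$ exactly when the loop terminates.

## 6 Conclusion and Future Work

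We showed that a telescoping sum of products lets linear constraints enforce case distinctions along a chain. At width one, this makes linear programming P-complete and DBLPs with one product strongly NP-complete. At width five, a single polytope simulates a universal Turing machine. These results do not depend on how messages are represented, so no change of data structure can remove them. They are worst-case results and are compatible with the good empirical behavior of SVE on sparse instances [12].

Three questions remain. We do not know the smallest width at which stationary chains become undecidable. Our proof needs an initial state of defect zero, so it does not settle termination from all initial states. It also constrains the states themselves, so it does not settle reachability for linear systems in which only the controls are restricted to a polytope [6].
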